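# Sparse aggregation of bounded time series: the minimax one-step forecasting risk is logarithmic in the mixing time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ values of a bounded stationary time series and forecast the next value of the same trajectory. The loss is quadratic, and we compete in expectation with the bounded combinations of $s$ out of $p$ given predictors. Let $\tau$ be the first lag at which the $\phi$-mixing coefficient is at most $1/4$; no rate of decay is assumed. When the predictors use at most $\min(\tau,n/2)$ past values, $\tau\ge2$ and $s\le n$, we prove that the minimax excess risk, for the least favourable family of predictors, is of order
$$\min\Big\{1,\ \frac sn\log\Big(\frac{ep}{s}\,\min\Big\{\tau,\frac ns\Big\}\Big)\Big\}.$$
This interpolates between the rate for iid observations and the rate inherited from individual sequences. It is attained by one forecaster, which does not know $s$ or $\tau$ and satisfies an oracle inequality with leading constant one. The same forecaster reaches the rate $1/n$ on any fixed process whose empirical Gram matrix has variance $O(1/\log n)$. Uniformly over geometrically $\beta$-mixing processes, the exact rate with one predictor is $(\log\log n)/n$.

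## 1. Introduction

Given a family of predictors for a time series, one would like to forecast almost as well as their best sparse combination. Two theories give fast rates for this problem under the quadratic loss.

- Statistical learning exploits independence, or an approximation of it. For iid data, the optimal remainder for combinations of $s$ out of $p$ predictors is $s\log(ep/s)/n$ (Tsybakov, 2003; Rigollet and Tsybakov, 2011). Alquier and Wintenberger (2012) used an inequality of Samson (2000) to treat $\phi$-mixing series with $\sum_r\sqrt{\phi_r}<\infty$. Their remainder is $\Phi\, s\log(pn)/n$, where $\Phi$ is at least of the order of the mixing time and enters the tuning of their Gibbs estimator.
- Prediction of individual sequences ignores the law of the data. The regret bounds of Gerchinovitz (2011) correspond to a remainder $s\log(pn)/n$. An online algorithm can be converted into a forecaster for any stationary series by averaging over its starting time, as in Han, Jana and Wu (2021) and Han, Jiang and Wu (2024). Mixing plays no role, but the factor $\log n$ stays.

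Thus one route pays for the mixing time and the other pays $\log n$. Alquier and Wintenberger noted the gap between their $\log(pn)$ and the $\log p$ of the iid case. They also asked whether fast rates extend to weakly dependent series, and how to tune a procedure when the mixing coefficients are unknown.

Later work includes Alquier, Li and Wintenberger (2013), Wintenberger (2015) and Brock and Nagler (2026), whose bounds involve constants measuring dependence. Ziemann and Tu (2022) move the mixing time into a burn-in period, for well-specified models under a hypercontractivity condition. Ziemann et al. (2024) allow misspecification, with a burn-in and a noise level that includes the serial correlations. The closest result in spirit is due to Han, Jana and Wu (2021). For finite Markov chains and the logarithmic loss, they show that a logarithm of $n$ is necessary in general and disappears when the spectral gap is large enough. To our knowledge, the optimal dependence on the mixing time in aggregation was not known.

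We determine it for the expected error on the next value of the observed series, called same-realization prediction by Ing and Wei (2003). The answer is an additive term $s\log(\tau)/n$. There is no burn-in, no eigenvalue condition and no model for the series.

This criterion differs from that of Alquier and Wintenberger. They bound, with high probability, the risk of a fitted predictor on an independent copy of the series. The distinction matters: we show that under their criterion a factor $\tau$ cannot be avoided.

The proof does not use a Bernstein inequality. We run an online algorithm with linearly increasing weights and average over its starting time. Stationarity then reduces the excess risk to the expected leverage of the newest observation, a quantity that involves only the values of the predictors. The main step, Lemma 4, bounds this leverage using a single mixing coefficient.

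Section 2 fixes the notation and Section 3 defines the forecaster. The results are stated in Section 4 and illustrated in Section 5. Section 6 lists what remains open. Proofs are in Section 7, and three classical lemmas are recalled in the appendix.

## 2. The context

### 2.1 The observation

We observe $X_1,\dots,X_n$, where $(X_t)_{t\in\mathbb Z}$ is strictly stationary with values in $[-B,B]$ and $B$ is known. The letters $C$ and $c$ denote positive universal constants, and $|\cdot|$ is the Euclidean norm.

**Definition 1 (Mixing times).** For $r\ge1$, let
$$\phi_r=\sup\big\{|\mathbb P(F\mid E)-\mathbb P(F)| : E\in\sigma(X_t,t\le0),\ \mathbb P(E)>0,\ F\in\sigma(X_t,t\ge r)\big\}.$$
Let $\beta_r$ be the total variation distance between the joint law of $((X_t)_{t\le0},(X_t)_{t\ge r})$ and the product of its two marginals. With $\min\emptyset=\infty$, set
$$\tau_\phi=\min\{r:\phi_r\le1/4\},\qquad \tau_\beta=\min\{r:\beta_r\le n^{-2}\}.$$

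The time $\tau_\phi$ is finite for every $\phi$-mixing process. It is at most $2(1+\sum_r\sqrt{\phi_r})$.

### 2.2 Set of predictors

Fix $1\le q\le n$ and put $Z_t=(X_{t-1},\dots,X_{t-q})$ and $N=n-q+1$. A *dictionary* is a family of measurable functions $g_1,\dots,g_p:[-B,B]^q\to[-B,B]$. For $\theta\in\mathbb R^p$, let $f_\theta=\sum_j\theta_jg_j$. Note that $\|f_\theta\|_\infty\le B\|\theta\|_1$.

**Definition 2 (Risks).** For a function $f$, let $R(f)=\mathbb E(X_0-f(Z_0))^2$. A *forecaster* is a function $\hat X$ of $X_1,\dots,X_n$. Its excess risk with respect to $\theta$ is
$$\mathcal E(\hat X,\theta)=\mathbb E(X_{n+1}-\hat X)^2-R(f_\theta).$$

For an ergodic series, $\mathbb E(X_{n+1}-\hat X)^2$ is also the almost sure long-run average loss of $\hat X$ applied to a rolling window of length $n$.

**Definition 3 (Minimax risk).** Let $\Theta_s$ be the set of $\theta$ with at most $s$ non-zero coordinates and $\|f_\theta\|_\infty\le B$. For a class $\mathcal P$ of stationary laws, set
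$$\mathcal M(\mathcal P)=\sup_{g_1,\dots,g_p}\ \inf_{\hat X}\ \sup_{\mathbb P\in\mathcal P}\ \sup_{\theta\in\Theta_s}\mathcal E(\hat X,\theta).$$
We write $\mathcal P_\tau$ for the class of $[-B,B]$-valued stationary processes with $\tau_\phi\le\tau$. In particular, $\mathcal P_\infty$ contains all of them.

## 3. Description of the method

We first define an online algorithm for $N$ rounds. In round $t$ it receives $z_t\in[-B,B]^q$, makes a prediction, and then sees $y_t\in[-B,B]$.

For a non-empty $I\subset\{1,\dots,p\}$, let $d_I\le|I|$ be the dimension of $\mathrm{span}(g_j,j\in I)$. By Lemma 6, this span has a basis $\psi_I$, viewed as a map into $\mathbb R^{d_I}$, such that
$$|\psi_I(z)|\le1\ \text{ for all } z,\qquad |v|^2\le d_I\|v^\top\psi_I\|_\infty^2\ \text{ for all } v. \tag{1}$$

**Definition 4 (The experts and the prior).** An expert is a pair $e=(I,k)$, with $k\ge0$ an integer. It forms
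$$x_t=2^k\psi_I(z_t),\qquad A_t=N\,\mathrm{Id}+\sum_{i\le t}i\,x_ix_i^\top .$$
Its prediction $\hat y_t^e$ is the projection on $[-B,B]$ of $x_t^\top A_t^{-1}\sum_{i<t}i\,y_ix_i$, and is $0$ if $d_I=0$. Its prior weight is
$$\pi_e=2^{-|I|-k-1}\binom p{|I|}^{-1}.$$

These weights sum to at most one. Each expert is the ridge forecaster of Vovk (2001) and Azoury and Warmuth (2001), with weight $i$ on round $i$. Linear weights are a known way of removing a logarithm in stochastic optimization (Lacoste-Julien et al., 2012).

**Definition 5 (The forecaster).** In round $t$, the online algorithm predicts the Gibbs average
$$\mathcal A_t(z_1,y_1,\dots,z_{t-1},y_{t-1},z_t)=\frac{\sum_ew_t^e\,\hat y_t^e}{\sum_ew_t^e},\qquad w_t^e=\pi_e\exp\Big(-\frac1{8B^2N}\sum_{i<t}i\,(y_i-\hat y_i^e)^2\Big).$$
Our forecast of $X_{n+1}$ is
$$\hat X^\star=\frac2{N(N+1)}\sum_{t=1}^Nt\,\mathcal A_t(Z_{n+2-t},X_{n+2-t},\dots,Z_n,X_n,Z_{n+1}).$$

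The $t$-th term runs the algorithm afresh on the last $t-1$ observed pairs. Averaging over restarts also appears in online learning with bounded recall (Schneider and Vodrahalli, 2024). Apart from $B$, nothing in the definition depends on the law of the series.

## 4. Theoretical results

**Theorem 1 (Oracle inequality).** *Let $(X_t)$ be any stationary process with values in $[-B,B]$, and let $\tau=\min(\tau_\phi,\tau_\beta)\in[1,\infty]$. For every $1\le s\le p$ and every $\theta$ with at most $s$ non-zero coordinates,*
$$\mathcal E(\hat X^\star,\theta)\le\frac{CB^2s}{N}\left[\log\frac{ep}s+\log\Big(1+\frac{\|f_\theta\|_\infty}B\Big)+\log\Big(1+\min\Big\{\tau+q-1,\frac Ns\Big\}\Big)\right].$$

The inequality holds for all $\theta$, with constant one in front of $R(f_\theta)$. It therefore also applies when the best predictor is only approximately sparse. Take the setting of Alquier and Wintenberger, where $\|\theta\|_1\le b$ and $\Phi$ is their mixing constant for windows of length $q$. Their factor $\Phi(2+b)^2$ is replaced by an additive logarithm of the same quantity, and the factor $\log n$ disappears.

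The next result shows that the remaining logarithm of the mixing time is necessary.

**Theorem 2 (Minimax rate).** *Let $n\ge2$, $1\le s\le\min(p,n)$, $2\le\tau\le\infty$ and $q\le\min(\tau,n/2)$. Up to universal constants,*
$$\mathcal M(\mathcal P_\tau)\asymp B^2\min\Big\{1,\ \frac sn\log\Big(\frac{ep}s\min\Big\{\tau,\frac ns\Big\}\Big)\Big\},$$
*and $\hat X^\star$ attains this rate.*

*In contrast, for $q=1$ there is a dictionary such that every function $\hat f$ fitted on $X_1,\dots,X_n$ satisfies*
$$\sup_{\mathbb P\in\mathcal P_\tau}\sup_{\theta\in\Theta_s}\big\{\mathbb E R(\hat f)-R(f_\theta)\big\}\ge cB^2\min\Big\{1,\frac{s\tau}n\Big\}. \tag{2}$$

In particular, dependence costs only a constant factor when $\tau$ is bounded by a fixed power of $ep/s$. Inequality (2) concerns an independent copy of the series. It is in line with the lower bounds of Nagaraj et al. (2020), and is included to separate the two criteria.

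We now go beyond uniform mixing.

**Theorem 3 (Weakly dependent series).**

*(a) Fix a $[-B,B]$-valued stationary process, $q$, the dictionary, and a vector $\theta$ supported in a set $I$ of size $s\ge1$. Put*
$$v_m=\max_{i,j\in I}\mathrm{Var}\Big(\frac1m\sum_{t=1}^mg_i(Z_t)g_j(Z_t)\Big).$$
*If $v_m=O(1/\log m)$, then $\limsup_n n\,\mathcal E(\hat X^\star,\theta)<\infty$. If $v_m=o(1/\log m)$, then*
$$\limsup_{n\to\infty}n\,\mathcal E(\hat X^\star,\theta)\le CB^2\Big[s\log\frac{ep}s+\log\Big(1+\frac{\|f_\theta\|_\infty}B\Big)\Big].$$

*(b) Let $\mathcal B$ be the class of $[-B,B]$-valued stationary processes with $\beta_r\le e^{-r}$ for all $r\ge1$. For $p=s=q=1$ and $n$ large enough,*
$$\mathcal M(\mathcal B)\asymp B^2\,\frac{\log\log n}n .$$

So, for our criterion, the rate $1/n$ extends to weakly dependent series taken one at a time. It does not hold uniformly, even under geometric $\beta$-mixing.

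**Remark 1.** The proof of Theorem 1 uses only the joint stationarity of $(Z_t,X_t)$, the bound on $X_t$, and the mixing of the predictors $g_j(Z_t)$ that appear in $f_\theta$. It applies equally to exogenous covariates $Z_t$, with $\tau+q-1$ replaced by their mixing time. The response then need not even be ergodic.

## 5. Some examples

### 5.1 Autoregressive predictors

Take $p=q$ and $g_j(Z_t)=X_{t-j}$. For any bounded stationary $\phi$-mixing series, Theorem 1 gives
$$\mathcal E(\hat X^\star,\theta)\le\frac{CB^2s}{n-q+1}\log\big(eq\,\tau_\phi(1+\|\theta\|_1)\big).$$
The logarithm of the mixing time is already needed for AR(1) predictors. With $p=q=1$ and $g_1(x)=x$, the minimax excess risk over $\mathcal P_\tau$ and $|\theta|\le1$ is of order $B^2\log(\min\{\tau,n\})/n$, for $\tau\ge6$ and $n\ge4$. The lower bound is proved in Section 7.4.

### 5.2 Slowly mixing and non-mixing series

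Theorem 1 gives the rate $1/n$ for every bounded stationary $\phi$-mixing series, however slowly $\phi_r$ tends to zero.

The stronger condition in Theorem 3(a) holds as soon as the covariances of the products $g_ig_j(Z_t)$ at lag $r$ are $o(1/\log r)$. This is the case if the strong mixing coefficients are $o(1/\log r)$. It is also the case for a Lipschitz dictionary if the $\theta$-weak dependence coefficients are $o(1/\log r)$; see Dedecker et al. (2007). An example is $X_t=(X_{t-1}+\epsilon_t)/2$ with iid uniform signs $\epsilon_t$, which is not strongly mixing.

## 6. Conclusion

For one-step forecasting of a bounded series in expectation, the minimax price of uniform mixing in sparse aggregation is the logarithm of the mixing time. It can be paid without knowing that time.

Our forecaster sums over all supports, and we make no claim of computational efficiency. We do not know whether the term $\log q$ in Theorem 1 is needed when $q$ is much larger than both $\tau$ and $p/s$. Deviation bounds and unbounded series are also left open.

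## 7. Proofs

Lemma 1 reduces the excess risk to expected leverages. Lemma 2 relates these to the growth of a determinant when the sample size doubles. Lemmas 3 and 4 control this growth under $\phi$-mixing, and Lemma 5 does so under $\beta$-mixing. The lower bounds come last.

For a stationary sequence $(x_t)$ in $\mathbb R^d$ with $|x_t|\le b$, where $b\ge1$, we write
$$M_m=\mathrm{Id}+\sum_{t=1}^mx_tx_t^\top,\qquad \Sigma=\mathbb E\,x_0x_0^\top,$$
$$\ell(m)=\mathbb E\,x_m^\top M_m^{-1}x_m,\qquad\Lambda(m)=m\,\ell(m),\qquad\Delta(m)=\mathbb E\log\frac{\det M_{2m}}{\det M_m}.$$
For iid vectors, exchangeability gives $\Lambda(m)\le d$. This fact underlies the $d/n$ bound of Forster and Warmuth (2002), and we need a substitute for it.

### 7.1 From the risk to the leverage

**Lemma 1.** *Let $\theta$ be supported in $I$, and let $e=(I,k)$ with $b=2^k\ge\|f_\theta\|_\infty/B$. Define $\Lambda$ from $x_t=b\,\psi_I(Z_t)$, with $\Lambda=0$ if $d_I=0$. For every $[-B,B]$-valued stationary process,*
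$$\mathcal E(\hat X^\star,\theta)\le\frac{2B^2}{N+1}\Big[d_I+8\log\frac1{\pi_e}+\frac4N\sum_{t=1}^N\Lambda(\lceil t/2\rceil)\Big].$$

*Proof.* Run the online algorithm on $(z_t,y_t)=(Z_t,X_t)$, $1\le t\le N$, and call its predictions $\hat y_t$. Apply Jensen's inequality to the average defining $\hat X^\star$, then shift time separately in each term. This gives
$$\mathcal E(\hat X^\star,\theta)\le\frac2{N(N+1)}\,\mathbb E\sum_{t=1}^Nt\big[(y_t-\hat y_t)^2-(y_t-f_\theta(z_t))^2\big]. \tag{3}$$
By (1), $f_\theta(z_t)=v^\top x_t$ for a vector $v$ with $|v|^2\le d_IB^2$. By Lemmas 7 and 8, the sum in (3) is at most
$$8B^2N\log\frac1{\pi_e}+Nd_IB^2+B^2\sum_{t=1}^Nt^2\,x_t^\top A_t^{-1}x_t .$$
Let $m=\lceil t/2\rceil$. The last $m$ rounds up to $t$ have weights at least $t/2$, so
$$A_t\succeq\frac t2\Big(\mathrm{Id}+\sum_{i=t-m+1}^tx_ix_i^\top\Big).$$
By stationarity, $t^2\,\mathbb E\,x_t^\top A_t^{-1}x_t\le2t\,\ell(m)\le4\Lambda(m)$. ∎

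### 7.2 The leverage of a dependent sequence

**Lemma 2.** *Let $G_m=\sum_{t=m+1}^{2m}x_t^\top M_m^{-1}x_t$. Then:*

1. *$\Lambda(m)\le d\log(1+mb^2/d)$.*
2. *$\Lambda(1)\le1$, and $\Lambda(m')\le4\Delta(m)$ whenever $2m\le m'\le4m$.*
3. *$\log(\det M_{2m}/\det M_m)\le d\log(1+G_m/d)$. Consequently, $\Delta(m)\le d\log(1+\mathbb EG_m/d)$.*

*Proof.* Removing $x_1$ from $M_{m+1}$ and shifting time shows that $\ell(m+1)\le\ell(m)$. Moreover,
$$x_t^\top M_t^{-1}x_t=1-\frac{\det M_{t-1}}{\det M_t}\le\log\frac{\det M_t}{\det M_{t-1}} .$$
Summing over $t\le m$ gives $m\ell(m)\le\mathbb E\log\det M_m$. Summing over $m<t\le2m$ gives $m\ell(2m)\le\Delta(m)$. Since $\ell$ is non-increasing and at most $1$, item 2 follows.

For $S\succeq0$, we have $\log\det(\mathrm{Id}+S)\le d\log(1+\mathrm{tr}\,S/d)$. Take $S=M_m-\mathrm{Id}$ for item 1. For item 3, take $S=M_m^{-1/2}(M_{2m}-M_m)M_m^{-1/2}$ and then use Jensen's inequality. ∎

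In the next two lemmas, we assume that the $\phi$-mixing coefficient of $(x_t)$ at some lag $r\ge1$ is at most $1/4$. We put
$$\kappa=rb^2,\qquad\mathcal F_t=\sigma(x_i,i\le t).$$
Almost surely, the conditional law of $(x_{t+r+j})_{j\ge0}$ given $\mathcal F_t$ is within $1/4$ of the stationary law in total variation. To see this, apply the definition of $\phi_r$ on a countable generating algebra. Splitting on the events $\{T=t\}$ gives:

**(P)** For any stopping time $T$, on $\{T<\infty\}$, the conditional law of $(x_{T+r+j})_{j\ge0}$ given $\mathcal F_T$ is almost surely within $1/4$ of the stationary law in total variation.

In particular, (P) applies to events that depend on $\mathcal F_T$-measurable parameters. The next lemma is a restarting argument of Hoffmann-Jørgensen type. Such arguments were used for $\phi$-mixing sums by Peligrad (1985).

**Lemma 3.** *Let $T$ be a finite stopping time and let $Q$ be an $\mathcal F_T$-measurable matrix with $0\preceq Q\preceq\mathrm{Id}$. Put $h(x)=x^\top Qx$ and $\mu=\mathrm{tr}(Q\Sigma)$. For every $m\ge1$,*
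$$\mathbb E\Big[\sum_{t=T+1}^{T+m}h(x_t)\,\Big|\,\mathcal F_T\Big]\le8m\mu+4\kappa. \tag{4}$$
*If $\mu>0$, the waiting time $D=\min\{j:\sum_{t=T+1}^{T+j}h(x_t)>b^2\}$ satisfies*
$$\mu\,\mathbb E[D\mid\mathcal F_T]\le36\kappa. \tag{5}$$

*Proof.* We have $0\le h(x_t)\le b^2$. Let $(x'_t)$ be an independent copy of the sequence. Suppose that $a\ge0$ is $\mathcal F_T$-measurable and that
$$\mathbb P\Big(\sum_{j=1}^mh(x'_j)>a\,\Big|\,\mathcal F_T\Big)\le\frac12 .$$
We claim that
$$\mathbb E\Big[\sum_{t=T+1}^{T+m}h(x_t)\,\Big|\,\mathcal F_T\Big]\le4(a+\kappa). \tag{6}$$

Perform successive trials, the first starting at $T$. A trial starting at $S$ skips $r-1$ terms and then adds up $h(x_{S+r}),\dots,h(x_{S+r+m-1})$ in order. It succeeds as soon as this partial sum exceeds $a$, and the next trial starts at that time. If the sum never exceeds $a$, the trial fails and we stop.

By (P), each trial succeeds with conditional probability at most $3/4$. The conditional mean of the number of trials is therefore at most $4$. The terms covered by one trial, including the skipped ones, add up to at most $(r-1)b^2+a+b^2=a+\kappa$. The failed trial ends at time $T+m$ or later. This proves (6).

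Markov's inequality allows the choice $a=2m\mu$, which gives (4).

For (5), let $L=\lfloor8\kappa/\mu\rfloor+1$. For each deterministic $Q$ with $\mu>0$, we have
$$\mathbb P\Big(\sum_{j=1}^Lh(x_j)>b^2\Big)>\frac12 .$$
Indeed, otherwise (6) with $T=0$ and $a=b^2$ would give $L\mu\le4(b^2+\kappa)\le8\kappa$, contrary to the choice of $L$.

Return to an $\mathcal F_T$-measurable $Q$, and cut the time after $T$ into stretches of length $r-1+L$. Their endpoints are stopping times. By (P), the last $L$ terms of each stretch add up to more than $b^2$ with conditional probability at least $1/4$. Hence
$$\mathbb E[D\mid\mathcal F_T]\le4(r-1+L)\le4r+32\kappa/\mu .$$
Since $\mu\le b^2$, this gives (5). ∎

We can now prove the key estimate.

**Lemma 4 (Leverage of a $\phi$-mixing sequence).** *For all $m\ge1$,*
$$\Lambda(m)\le8d\,(7+\log\kappa).$$

*Proof.* We may assume $\Sigma\ne0$. Let $u_t=\mathrm{tr}(M_t^{-1}\Sigma)$. This is a positive, adapted, non-increasing sequence. Apply (4) with $T=m$ and $Q=M_m^{-1}$, then item 3 of Lemma 2:
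$$\Delta(m)\le d\log\Big(1+\frac{8m\,\mathbb Eu_m+4\kappa}d\Big). \tag{7}$$

We next bound $\mathbb Eu_{2m}$ in terms of $\Delta(m)$. We use stages in which the determinant at least doubles, a device familiar from linear bandits (Abbasi-Yadkori et al., 2011). Set $T_0=m$ and $T_{i+1}=T_i+D_i$, where $D_i$ is the waiting time of Lemma 3 for $T=T_i$ and $Q=M_{T_i}^{-1}$. These stopping times are finite by (5). Since $\det(\mathrm{Id}+S)\ge1+\mathrm{tr}\,S$ for $S\succeq0$,
$$\det M_{T_{i+1}}\ge(1+b^2)\det M_{T_i}\ge2\det M_{T_i}.$$
Let $J$ be the number of $i\ge0$ with $T_i<2m$. Then $2^{J-1}\le\det M_{2m}/\det M_m$, so
$$\mathbb EJ\le1+\Delta(m)/\log2 .$$
The first $J$ stages have total length at least $m$, and $u_{T_i}\ge u_{2m}$ for each of them. Therefore
$$m\,u_{2m}\le\sum_{i\ge0}\mathbf 1\{T_i<2m\}\,u_{T_i}D_i .$$
Condition the $i$-th term on $\mathcal F_{T_i}$ and use (5). We obtain
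$$m\,\mathbb Eu_{2m}\le36\kappa\,\mathbb EJ\le36\kappa\Big(1+\frac{\Delta(m)}{\log2}\Big). \tag{8}$$

Put $\delta(m)=\Delta(m)/d$ and insert (8) in (7), written at $2m$. Since $\kappa\ge1$ and $d\ge1$,
$$\delta(2m)\le\log\Big(581\kappa+\frac{576}{\log2}\,\kappa\,\delta(m)\Big)\le\log(840\kappa)+\log(1+\delta(m)).$$
As $\log(1+x)\le x/2+1/5$ and $\log840+1/5<7$, it follows that
$$\delta(2m)\le7+\log\kappa+\delta(m)/2 .$$
Also $\delta(1)\le\log(1+b^2)\le\log(2\kappa)$. By induction, $\delta(2^j)\le14+2\log\kappa$ for all $j\ge0$. Item 2 of Lemma 2 completes the proof. ∎

**Lemma 5.** *Suppose instead that the $\beta$-mixing coefficient of $(x_t)$ at lag $r$ is at most $N^{-2}$. Then $\Lambda(m)\le4d\log(1+4rb^2)$ for all $m\le N$.*

*Proof.* Let $\xi_0,\dots,\xi_k$ be iid copies of $x_0$. The Sherman–Morrison formula and exchangeability give
$$\mathbb E\,\xi_0^\top\Big(\mathrm{Id}+\sum_{i=1}^k\xi_i\xi_i^\top\Big)^{-1}\xi_0\le(1+b^2)\,\mathbb E\,\xi_0^\top\Big(\mathrm{Id}+\sum_{i=0}^k\xi_i\xi_i^\top\Big)^{-1}\xi_0\le\frac{2b^2d}{k+1}.$$
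Fix $m\le N$ and $t\ge m+r$, and let $k=\lceil m/r\rceil$. The joint law of $x_{m-(k-1)r},\dots,x_{m-r},x_m,x_t$ is within $kN^{-2}$ of the product law in total variation. Discarding the other terms of $M_m$, we get
$$\mathbb E\,x_t^\top M_m^{-1}x_t\le2b^2dr/m+b^2mN^{-2}.$$
Fewer than $r$ terms of $G_m$ have $t<m+r$, and each is at most $b^2$. Thus $\mathbb EG_m\le4rb^2d$. Items 2 and 3 of Lemma 2 conclude. ∎

### 7.3 The upper bounds

*Proof of Theorem 1.* Choose a set $I$ of size $s$ containing the support of $\theta$. Take the least $k\ge0$ with $b=2^k\ge\|f_\theta\|_\infty/B$. Then
$$b\le2(1+\|f_\theta\|_\infty/B),\qquad\log(1/\pi_e)\le s\log(2ep/s)+\log(2b).$$
Item 1 of Lemma 2 gives $\Lambda(m)\le s\log(1+Nb^2/s)$ for $m\le N$.

If $\tau$ is finite, put $r=\tau+q-1$. The mixing coefficients of $(x_t)$ at lag $r$ are at most those of $(X_t)$ at lag $\tau$. So Lemma 4 or Lemma 5 applies, and $\Lambda(m)\le Cs\log(2rb^2)$ for $m\le N$.

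Insert the smaller of the two bounds in Lemma 1. ∎

The upper bound of Theorem 2 follows, since there $N\ge n/2$, $\tau+q-1\le2\tau$, and the loss of $\hat X^\star$ is at most $4B^2$. The upper bound of Theorem 3(b) follows from $\tau_\beta\le\lceil2\log n\rceil$.

*Proof of Theorem 3(a).* Choose $k$ as above; we may assume $\Sigma\neq0$. Almost surely, $x_t$ lies in the range of $\Sigma$. The entries of $x_tx_t^\top$ are fixed linear combinations of the products $g_ig_j(Z_t)$. By Chebyshev's inequality, the event $\{M_m-\mathrm{Id}\succeq m\Sigma/2\}$ therefore fails with probability $O(v_m)$.

On this event, $G_m\le(2/m)\sum_{t=m+1}^{2m}x_t^\top\Sigma^+x_t$, where $\Sigma^+$ is the pseudo-inverse. The right-hand side has mean at most $2d_I$. Off this event, $G_m\le mb^2$. Item 3 of Lemma 2 gives
$$\Delta(m)\le2s+O(v_m\log m).$$
By item 2, $\Lambda$ is bounded in the first case, and $\limsup_m\Lambda(m)\le8s$ in the second. Lemma 1 concludes. ∎

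### 7.4 The lower bounds

By scaling, take $B=1$. The source of the logarithm is a rare regime that the forecaster meets for the first time and must learn while it lasts. Han, Jana and Wu (2021) used this mechanism for chains without a spectral gap.

**A common construction.** Let $(U_t)$ be a stationary Markov chain on a finite set $\mathcal U$. Let $\chi:\mathcal U\to[1/2,1]$ be injective, and put $\bar\chi(u)=\mathbb E[\chi(U_1)\mid U_0=u]$. Given $\eta:\mathcal U\to[-1,1]$ and the chain, let the $Y_{t+1}$ be independent signs with means $\eta(U_t)$. Set
$$X_t=Y_t\,\chi(U_t).$$
Then $|X_t|$ determines $U_t$, and the conditional mean of $X_{t+1}$ given the past is $\eta(U_t)\bar\chi(U_t)$.

Given functions $h_j:\mathcal U\to[-1,1]$, let $g_j(z)=h_j(u)\bar\chi(u)$ if $|z_1|=\chi(u)$, and $g_j(z)=0$ if there is no such $u$. Pad the dictionary with zero functions if needed. If $\eta=\sum_j\theta_jh_j$, then $\|f_\theta\|_\infty\le1$ and $f_\theta$ is the conditional mean. Hence $\mathcal E(\hat X,\theta)=\mathbb E(\hat X-f_\theta(Z_{n+1}))^2$.

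Draw $\eta$ from a prior, independently of the chain. The prior mean of the excess risk of any forecaster is at least
$$\tfrac14\,\mathbb E\,\mathrm{Var}\big(\eta(U_n)\mid U_0,\dots,U_n,Y_1,\dots,Y_n\big). \tag{9}$$
We shall use a standard Beta–binomial computation. If a parameter is uniform on $[-1,1]$ and we observe $k$ independent signs with that mean, its expected posterior variance is $2/(3(k+2))$.

*Proof of the lower bounds in Theorem 2.*

**Step 1: the mixing time.** Let
$$L=\max\{1,\lfloor\min(\tau/3,n/(2s))\rfloor\},$$
so that $L\ge\min(\tau,n/s)/6$. On $\mathcal U=\{0,\dots,s\}$, let $\nu$ give mass $L/n$ to each $j\ge1$ and the remaining mass to $0$. At each step, the chain is redrawn from $\nu$ with probability $1/L$, and otherwise stays in place.

This chain is reversible, and the series satisfies $\phi_r\le(1-1/L)^{r-1}$ for $r\ge2$. If $L=1$, then $\phi_2=0$. If $L\ge2$, then $3L\le\tau$ and $\phi_{3L}\le e^{-2}$. In both cases the series belongs to $\mathcal P_\tau$.

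Take $h_j=\mathbf 1_{\{j\}}$ for $1\le j\le s$, and let $\theta_1,\dots,\theta_s$ be independent and uniform on $[-1,1]$. Let $K$ be the number of $0\le t<n$ with $U_t=U_n$. Read the chain backwards from time $n$. For $j\ge1$ and $0\le k<L$, it may stay at $j$ for $k$ steps, leave, and not return. This gives
$$\mathbb P(U_n=j,K=k)\ge\frac Ln\Big(1-\frac1L\Big)^k\,\frac1L\Big(1-\frac Ln\Big)\Big(1-\frac1n\Big)^{n-k-1}\ge\frac1{2e^2n}.$$
Thus (9) is at least
$$\frac s{12e^2n}\sum_{k=0}^{L-1}\frac1{k+2}\ \ge\ c\,\frac sn\log\big(e\min\{\tau,n/s\}\big). \tag{10}$$

**Step 2: the size of the dictionary.** Suppose that $k=\lfloor\log_2(p/s)\rfloor\ge1$. Let $\mathcal U$ consist of a state $0$ and of $s$ groups of $k$ states. Let the $U_t$ be iid, with mass $1/n$ on $\min(sk,n)$ of the non-zero states and the remaining mass on $0$. Then $\phi_2=0$.

For each group, take as functions $h_j$ all $2^k$ sign patterns on that group, extended by zero. This uses at most $p$ functions. Let $\eta$ have independent uniform signs on the non-zero states, with $\eta(0)=0$. It is a sum of $s$ of the $h_j$.

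If $U_n$ is a non-zero state that was not visited at times $0,\dots,n-1$, the variance in (9) equals $1$. This has probability $\min(1,sk/n)(1-1/n)^n$. So (9) is at least $\min(1,sk/n)/16$.

Since $\log(p/s)\le k+1$, the larger of this bound and (10) has the order stated in the theorem. If $k=0$, (10) alone suffices.

**Step 3: proof of (2).** Use the model of Step 1, with $q=1$. Here
$$R(\hat f)-R(f_\theta)=\mathbb E\big[(\hat f(X'_0)-f_\theta(X'_0))^2\mid X_1,\dots,X_n\big],$$
where $X'$ is an independent copy with the same $\theta$. Reveal $U'_{-1},U'_0,Y'_0$ in addition to the variables in (9). Suppose that $U'_0=j\ge1$ and that $j\notin\{U_0,\dots,U_{n-1}\}$. Then at most one revealed sign has mean $\theta_j$, so the expected posterior variance of $\theta_j$ is at least $2/9$. These events have total probability
$$\frac{sL}n\Big(1-\frac Ln\Big)\Big(1-\frac1n\Big)^{n-1}\ge\frac{sL}{2en},$$
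and (2) follows. ∎

*Proof of the AR(1) lower bound in Section 5.1.* Take $L$ as in Step 1 with $s=1$, so that $L\ge2$. With probability $1/L$, redraw $X_{t+1}$ from the law giving mass $L/(2n)$ to each of $\pm1$ and the rest to $0$. Otherwise set $X_{t+1}=Y_{t+1}X_t$, where the $Y_t$ are iid signs with mean $\eta$.

Then $\phi_r\le(1-1/L)^r$, and the conditional mean of $X_{t+1}$ is $(1-1/L)\eta X_t$. The process $U_t=|X_t|$ is the chain of Step 1. Take $\eta$ uniform on $[-1,1]$. Reveal $X_0$, the times and values of the redraws up to time $n$, and the signs $Y_{t+1}$ for those $0\le t<n$ with $U_t=1$. These determine the sample, and only the signs carry information on $\eta$. Since $(1-1/L)^2\ge1/4$, the bound (10) holds with $s=1$. ∎

*Proof of the lower bound in Theorem 3(b).* Let $L=\lfloor(\log n)/2\rfloor\ge1$, and let $(\zeta_t)$ be iid Bernoulli variables with mean $1/n$. Put $U_t=L$ if $\zeta_t=1$, and $U_t=\max(U_{t-1}-1,0)$ otherwise. This is a Markov chain, and $U_t$ is a function of $\zeta_{t-L+1},\dots,\zeta_t$. Use the common construction with $h_1(u)=\mathbf 1\{u>0\}$ and $\theta$ uniform on $[-1,1]$.

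We have $\beta_r=0$ for $r>L$. For $r\le L$, the law of $(X_t)_{t\ge r}$ given all variables up to time $0$ depends only on $\zeta_{1-L},\dots,\zeta_0$. These all vanish with probability at least $1-L/n$. Hence
$$\beta_r\le2L/n\le n^{-1/2}\le e^{-L}\le e^{-r},$$
and the series belongs to $\mathcal B$.

For $0\le k<L$, consider the event that $\zeta_{n-k}=1$ and $\zeta_i=0$ for $1-L\le i<n-k$. These events are disjoint, and each has probability at least $1/(16n)$. On the $k$-th one, $U_n>0$ and exactly $k$ of the signs $Y_1,\dots,Y_n$ have mean $\theta$. Thus (9) is at least
$$\frac1{96n}\sum_{k=0}^{L-1}\frac1{k+2}\ge c\,\frac{\log\log n}n .\qquad∎$$

## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

P. Alquier, X. Li and O. Wintenberger. Prediction of time series by statistical learning: general losses and fast rates. *Dependence Modeling*, 1, 2013.

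P. Alquier and O. Wintenberger. Fast rates in learning with dependent observations. arXiv:1202.4283, 2012.

K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.

T. Brock and T. Nagler. Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742, 2026.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

J. Dedecker, P. Doukhan, G. Lang, J. R. León, S. Louhichi and C. Prieur. *Weak Dependence: With Examples and Applications*. Springer, 2007.

J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. System Sci.*, 64, 2002.

S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. *COLT*, 2011.

Y. Han, S. Jana and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. *NeurIPS*, 2021.

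Y. Han, T. Jiang and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. *COLT*, 2024.

C.-K. Ing and C.-Z. Wei. On same-realization prediction in an infinite-order autoregressive process. *J. Multivariate Anal.*, 85, 2003.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12, 1960.

S. Lacoste-Julien, M. Schmidt and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

D. Nagaraj, X. Wu, G. Bresler, P. Jain and P. Netrapalli. Least squares regression with Markovian data: fundamental limits and algorithms. *NeurIPS*, 2020.

M. Peligrad. An invariance principle for $\phi$-mixing sequences. *Ann. Probab.*, 13, 1985.

P. Rigollet and A. Tsybakov. Exponential screening and optimal rates of sparse estimation. *Ann. Statist.*, 39, 2011.

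P.-M. Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. *Ann. Probab.*, 28, 2000.

J. Schneider and K. Vodrahalli. Online learning with bounded recall. *ICML*, 2024.

A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

V. Vovk. Competitive on-line statistics. *Internat. Statist. Rev.*, 69, 2001.

O. Wintenberger. Weak transport inequalities and applications to exponential and oracle inequalities. *Electron. J. Probab.*, 20, 2015.

I. Ziemann and S. Tu. Learning with little mixing. arXiv:2206.08269, 2022.

I. Ziemann, S. Tu, G. J. Pappas and N. Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928, 2024.

## Appendix A. Optimal design and two regret bounds

**Lemma 6 (Kiefer and Wolfowitz, 1960).** *Every $d$-dimensional space of bounded functions has a basis $\psi$ satisfying (1).*

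*Proof.* Let $\gamma$ be any basis. Let $S$ maximize the determinant on the closed convex hull of the matrices $\gamma(z)\gamma(z)^\top$. This set is compact and contains an invertible matrix, so $S$ is invertible. Differentiating $\log\det$ at $S$ towards $\gamma(z)\gamma(z)^\top$ gives $\gamma(z)^\top S^{-1}\gamma(z)\le d$. Also, $w^\top Sw\le\|w^\top\gamma\|_\infty^2$ for all $w$. Take $\psi=(dS)^{-1/2}\gamma$. ∎

**Lemma 7 (Vovk, 2001; Azoury and Warmuth, 2001).** *For each expert $e$, each data sequence and each vector $v$,*
$$\sum_{t=1}^Nt(y_t-\hat y_t^e)^2\le\sum_{t=1}^Nt(y_t-v^\top x_t)^2+N|v|^2+B^2\sum_{t=1}^Nt^2\,x_t^\top A_t^{-1}x_t .$$

*Proof.* Let $a_t=\sum_{i\le t}i\,y_ix_i$ and $\tilde y_t=x_t^\top A_t^{-1}a_{t-1}$. Put
$$F_t=\min_v\Big\{N|v|^2+\sum_{i\le t}i(y_i-v^\top x_i)^2\Big\}=\sum_{i\le t}i\,y_i^2-a_t^\top A_t^{-1}a_t .$$
The Sherman–Morrison formula gives $A_{t-1}^{-1}-A_t^{-1}\succeq t\,A_t^{-1}x_tx_t^\top A_t^{-1}$. Expanding $a_t=a_{t-1}+t\,y_tx_t$, we get
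$$F_t-F_{t-1}\ge t(y_t-\tilde y_t)^2-t^2y_t^2\,x_t^\top A_t^{-1}x_t .$$
Sum over $t$, and note that projecting $\tilde y_t$ on $[-B,B]$ does not increase the loss. ∎

**Lemma 8 (Exponential weights; see Cesa-Bianchi and Lugosi, 2006).** *For each expert $e$, the predictions $\hat y_t$ of the online algorithm satisfy*
$$\sum_{t=1}^Nt(y_t-\hat y_t)^2\le\sum_{t=1}^Nt(y_t-\hat y_t^e)^2+8B^2N\log\frac1{\pi_e}.$$

*Proof.* For $t\le N$, the function $y\mapsto\exp(-t(y_t-y)^2/(8B^2N))$ is concave on $[-B,B]$. With $W_t=\sum_ew_t^e$, Jensen's inequality gives
$$W_{t+1}\le W_t\exp\Big(-\frac{t(y_t-\hat y_t)^2}{8B^2N}\Big).$$
Iterate, and use $W_1\le1$ and $W_{N+1}\ge w_{N+1}^e$. ∎
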